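# Finite-size limits of matrix denoising: a sharp inequality for the spherical integral

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the denoising of an $N\times N$ rotationally invariant matrix observed in Gaussian Wigner noise. Barbier and Macris expressed its mutual information, up to $o(N^2)$, through the large-$N$ limit of the Harish-Chandra–Itzykson–Zuber (HCIZ) integral. We evaluate their formula on the empirical spectra of the signal and the data, average over the data, and determine its exact worst-case error for complex Hermitian signals of known spectrum. For every size, spectrum and signal-to-noise ratio, the formula exceeds the mutual information by at least $0$ and at most $\kappa\cdot\mathrm{rank}$ nats, where $\kappa=\frac12\ln2\pi-\frac34=0.1689\ldots$ The constant is optimal. For bounded spectra and a fixed signal-to-noise ratio the error is $O((N\ln N)^{2/3})$. When that ratio is large enough, we construct bounded spectra with error of order at least $\sqrt{N/\ln N}$. For real signals no $O(N)$ bound holds uniformly in the signal-to-noise ratio. The main ingredient is a sharp upper bound on the unitary HCIZ integral by its own large-$N$ limit, valid for all Hermitian matrices.

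## I. Introduction

In matrix denoising one observes

$$Y=\sqrt\lambda\,S+\xi,$$

where $\xi$ is a Gaussian Wigner matrix and the signal $S$ has uniformly random eigenvectors. For complex Hermitian matrices, Result 3 of Barbier and Macris [1] reads

$$\frac1{N^2}I(Y;S)\;\to\;\lambda\int x^2\,d\rho_S(x)-\mathcal I[\rho_S,\rho_Y,\sqrt\lambda].\tag{1}$$

Here $\rho_S,\rho_Y$ are the limiting spectral distributions and $\mathcal I$ is the limit of the normalized logarithm of the HCIZ spherical integral.

The functional $\mathcal I$ is also defined on the empirical spectral distributions of finite matrices. The right-hand side of (1) therefore makes a prediction at every size, rank and signal-to-noise ratio. We ask *"how wrong can this prediction be?"* and *"in which direction does it err?"*

The known results are asymptotic, and each has its own regime. Formula (1) appears in Schmidt's thesis [2], was derived heuristically in [1,3], and was proved for real matrices by Pourkamali, Barbier and Macris [4]. The proof rests on the limit found by Matytsin [5] and established by Guionnet and Zeitouni [6], and its error is $o(N^2)$. Signals of rank one [7] and of rank $M=o(N)$ [8] are treated by different formulas, with error $o(MN)$. Complete expansions in $1/N$ are available for unitary integrals at weak coupling [9].

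The main contribution of this paper is an exact answer for complex signals of known spectrum. Let $F(\lambda)$ be $N^2$ times the right-hand side of (1), evaluated on the empirical spectra and averaged over $Y$. We prove that

$$0\;\le\;F(\lambda)-I(Y;S)\;\le\;\kappa\,\mathrm{rank}(S),\qquad \kappa:=\tfrac12\ln2\pi-\tfrac34,$$

with no assumption on $N$, $\lambda$ or the spectrum. The difference is nondecreasing in $\lambda$ and we compute its limit, which shows that $\kappa$ cannot be lowered. Thus the $o(1)$ implicit in (1) can be improved uniformly to $\kappa/N$, and no further.

The proof compares a spherical integral with the larger one in which every eigenvalue is repeated $k$ times. Suitably rescaled, the larger integral solves the differential equation of the smaller one, up to a single term. That term is a sum of covariances between diagonal entries, and Descartes' rule of signs shows that these are never positive.

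*Organization:* Section II sets up the model. Section III proves the inequality for the spherical integral. Section IV applies it to the mutual information and the mean-square error, and then treats bounded spectra and real signals. Section V compares with earlier work. The published facts that we use, (F1)–(F4), are stated in Appendix A. Appendix B contains an elementary computation. Every statement labelled "Result" is a theorem and is placed after its proof.

*Notations:* Hermitian matrices carry the inner product $\mathrm{Tr}\,XX'$, with norm $\|\cdot\|$, gradient $\nabla$ and Laplacian $\Delta$. The standard Brownian motion on this space is $W_t$, so $\mathbb E|(W_t)_{ij}|^2=t$. The operator norm is $\|\cdot\|_{\rm op}$. The eigenvalues of $A$ and $X$ are $a_1\ge\dots\ge a_N$ and $x_1\ge\dots\ge x_N$, and $\hat\rho_A:=N^{-1}\sum_i\delta_{a_i}$. The Haar probability measure is $dU$. For a complex random variable, $\mathrm{Var}\,\zeta:=\mathbb E|\zeta-\mathbb E\zeta|^2$.

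## II. Denoising of a Hermitian matrix at finite size

### A. The model

Fix any Hermitian $N\times N$ matrix $A$. The signal is $S=UAU^\dagger$ with $U$ a Haar unitary. The noise $\xi$ is independent, with density proportional to $\exp(-\frac N2\mathrm{Tr}\,\xi^2)$. This is the model of [1] with $\beta=2$ and known eigenvalues. Random eigenvalues are covered in Remark 1.

As in [1], let

$$\mathcal I_N(A,B,\gamma):=\frac1{N^2}\ln\int dU\,\exp\big(\gamma N\,\mathrm{Tr}\,UAU^\dagger B\big),$$

and let $\mathcal I[\rho_A,\rho_B,\gamma]$ be its limit, see (F2). The prediction and its error are

$$F(\lambda):=\lambda N\,\mathrm{Tr}A^2-N^2\,\mathbb E\,\mathcal I[\hat\rho_A,\hat\rho_Y,\sqrt\lambda],\qquad \mathcal E(\lambda):=F(\lambda)-I(Y;S).$$

### B. The error as a difference of two spherical integrals

Define

$$u_A(X):=\ln\int dU\,e^{\mathrm{Tr}\,UAU^\dagger X},\qquad v_k(X):=\frac1{k^2}\,u_{kA\otimes 1_k}(X\otimes1_k).$$

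We write $u=u_A$, or $u(a,x)$ when both spectra vary. By (F2), $v_k$ converges pointwise to a function $v$, and

$$u(\gamma NB)=N^2\,\mathcal I_N(A,B,\gamma),\qquad v(\gamma NB)=N^2\,\mathcal I[\hat\rho_A,\hat\rho_B,\gamma].$$

Set $w_k:=u-v_k$ and $w:=u-v$.

The functions $u$, $v_k$ and $v$ are convex, unitarily invariant, $\|A\|$-Lipschitz, and zero at $X=0$. The first two are smooth with bounded Hessians. Differentiating under the integral gives

$$\Delta u+\|\nabla u\|^2=\mathrm{Tr}A^2.\tag{2}$$

Put $t=\lambda N$. Given $S$, the matrix $\sqrt\lambda\,NY$ has the law of $X_t:=tS+W_t$. Its density with respect to the law of $W_t$ is $\exp(\mathrm{Tr}\,SX-\frac t2\mathrm{Tr}A^2)$. After averaging over $S$ it is $\exp(u(X)-\frac t2\mathrm{Tr}A^2)$. Hence

$$I(Y;S)=t\,\mathrm{Tr}A^2-\mathbb E\,u(X_t),\qquad \mathbb E[S\mid X_t]=\nabla u(X_t),$$

and therefore

$$\mathcal E(\lambda)=\mathbb E\,w(X_t).\tag{3}$$

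## III. A sharp bound for the spherical integral

### A. Negative correlations through a count of zeros

Let $B$ be Hermitian of size $n\ge2$ with eigenvalues $b$, and let $x\in\mathbb R^n$ be in any order. Draw $T=UBU^\dagger$ with $U$ distributed according to the Haar measure tilted by $\exp\sum_ix_iT_{ii}$. We study

$$\Gamma:=\mathrm{Cov}(T_{11},T_{22})=\partial_{x_1}\partial_{x_2}\,u_B(\mathrm{diag}\,x).$$

Suppose first that the $x_i$ are distinct and the $b_j$ are distinct. Let $V$ be the real span of the functions $z\mapsto e^{b_jz}$. By (F1) the matrix $[e^{x_ib_j}]$ is invertible, so there are $\ell_1,\dots,\ell_n\in V$ with $\ell_j(x_i)=\delta_{ij}$.

Replacing $(x_1,x_2)$ by $(z,z')$ multiplies $\det[e^{x_ib_j}]$ by $\ell_1(z)\ell_2(z')-\ell_2(z)\ell_1(z')$. With $d:=x_1-x_2$, formula (F1) thus gives

$$\Gamma=-\ell_2'(x_1)\,\ell_1'(x_2)-d^{-2}.$$

We claim that $\Gamma\ne0$. For real $\alpha_1,\alpha_2$, the function

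$$h(z):=\alpha_1(z-x_1)\ell_1(z)+\alpha_2(z-x_2)\ell_2(z)$$

vanishes at $x_1,\dots,x_n$. Its derivatives at the first two points are

$$h'(x_1)=\alpha_1+\alpha_2\,d\,\ell_2'(x_1),\qquad h'(x_2)=-\alpha_1\,d\,\ell_1'(x_2)+\alpha_2 .$$

This linear system has determinant $-d^2\Gamma$. If $\Gamma=0$, we can choose $(\alpha_1,\alpha_2)\neq0$ so that $h$ has at least $n+2$ real zeros, counted with multiplicity.

Write $h(z)=zf(z)+g(z)$, with $g\in V$ and

$$f=\alpha_1\ell_1+\alpha_2\ell_2=\sum_jf_je^{b_jz}\neq0 .$$

Let $\mathsf s(\cdot)$ count the sign changes of a sequence, ignoring zeros. Since $f$ vanishes at $x_3,\dots,x_n$, Descartes' rule (F3) gives $\mathsf s((f_j)_j)\ge n-2$.

Now let $Q(z):=\prod_j(z-b_j)$. The operator $\partial_z-b_j$ maps $h$ to $e^{b_jz}(e^{-b_jz}h)'$, so by Rolle's theorem it lowers the number of real zeros by at most one. Hence the nonzero function

$$Q(\partial_z)h=\sum_jf_j\,Q'(b_j)\,e^{b_jz}$$

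has at least two real zeros. The numbers $Q'(b_j)$ alternate in sign, so (F3) gives $\mathsf s(((-1)^jf_j)_j)\ge2$.

The two counts add up to at least $n$. But their sum is at most $n-1$. Indeed, two consecutive nonzero entries at distance $\delta$ contribute $1$ to the sum if $\delta$ is odd, and at most $2\le\delta$ if $\delta$ is even. This contradiction proves the claim.

To find the sign of $\Gamma$, replace $x$ by $\theta x$ with $\theta\in[0,1]$. Then $\Gamma$ is continuous in $\theta$ and nonzero for $\theta>0$. At $\theta=0$ the entries $T_{ii}$ are exchangeable with a constant sum, so $\Gamma=-\mathrm{Var}(T_{11})/(n-1)<0$. Thus $\Gamma<0$ at $\theta=1$. Repeated eigenvalues follow by continuity.

**Result 1 (Negative correlations).** *For every Hermitian $B$ of size $n$, every $x\in\mathbb R^n$ and all $i\ne j$,*

$$\partial_{x_i}\partial_{x_j}\,u_B(\mathrm{diag}\,x)\le0 .$$

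### B. A differential inequality

Let $X$ be diagonal and $k\ge2$. Draw $T=U(kA\otimes1_k)U^\dagger$ under the Haar measure tilted by $\exp\mathrm{Tr}\,T(X\otimes1_k)$. Write $T$ as an $N\times N$ array of $k\times k$ blocks $T^{ij}$. Its law is invariant under conjugation by block-diagonal unitaries, so $\mathbb ET$ is a diagonal matrix tensored with $1_k$. Differentiating $v_k$ gives

$$k^3\|\nabla v_k\|^2=\|\mathbb ET\|^2,\qquad k^3\Delta v_k=\sum_{i,j}k\,\mathrm{Var}(\mathrm{Tr}\,T^{ij}).$$

Let $\Sigma_{ij}:=\mathbb E\|T^{ij}-\mathbb ET^{ij}\|^2$. Since $\|T\|^2=k^3\,\mathrm{Tr}A^2$, we have

$$\|\mathbb ET\|^2+\sum_{i,j}\Sigma_{ij}=k^3\,\mathrm{Tr}A^2 .$$

For $i\ne j$, invariance under phases and permutations shows that the $k^2$ entries of $T^{ij}$ are centred and uncorrelated, with equal variances. Thus $k\,\mathrm{Var}(\mathrm{Tr}\,T^{ij})=\Sigma_{ij}$.

For $i=j$, let $s_i:=\mathrm{Var}(T^{ii}_{11})$ and $\Gamma_i:=\mathrm{Cov}(T^{ii}_{11},T^{ii}_{22})$. By $U(2)$ invariance, the variables $(T^{ii}_{11}-T^{ii}_{22})/2$, $\mathrm{Re}\,T^{ii}_{12}$ and $\mathrm{Im}\,T^{ii}_{12}$ have the same law. Hence $\mathbb E|T^{ii}_{12}|^2=s_i-\Gamma_i$, and

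$$\Sigma_{ii}=k^2s_i-k(k-1)\Gamma_i,\qquad k\,\mathrm{Var}(\mathrm{Tr}\,T^{ii})=k^2s_i+k^2(k-1)\Gamma_i .$$

Summing over the blocks and applying Result 1 in size $kN$, we obtain

$$\Delta v_k+\|\nabla v_k\|^2=\mathrm{Tr}A^2+(1-k^{-2})\sum_i\Gamma_i\;\le\;\mathrm{Tr}A^2.\tag{4}$$

By unitary invariance the inequality holds at every Hermitian $X$.

### C. Well-separated spectra

Let $\mathbf m=(m_1,\dots,m_r)$ be the multiplicities of the distinct eigenvalues of $A$. They split $\{1,\dots,N\}$ into consecutive groups. With $G(n):=\prod_{p=0}^{n-1}p!$, define $\varepsilon(0):=0$ and

$$\varepsilon(n):=\frac{n^2}2\ln n-\frac{3n^2}4+\frac n2\ln2\pi-\ln G(n),\qquad c(\mathbf m):=\sum_l\varepsilon(m_l)-\varepsilon(N).\tag{5}$$

By Appendix B, $\varepsilon$ is increasing and concave, with $\varepsilon(1)=\kappa$ and $\varepsilon(n)=O(\ln n)$. Define also

$$H(\mathbf m):=\frac{N^2}2\ln N-\sum_l\frac{m_l^2}2\ln m_l-\frac34\Big(N^2-\sum_lm_l^2\Big),$$

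so that $\ln G(N)-\sum_l\ln G(m_l)=H(\mathbf m)+c(\mathbf m)$.

Suppose that $x_i>x_j$ whenever $a_i>a_j$. Set

$$\bar v(x):=H(\mathbf m)+\sum_ia_ix_i-\sum_{i,j:\,a_i>a_j}\ln\big[(a_i-a_j)(x_i-x_j)\big],$$

and define $\Pi(a,x)>0$ by

$$u(a,x)=\bar v(x)+c(\mathbf m)+\ln\Pi(a,x).\tag{6}$$

Let $\delta_l$ be the smallest gap, in $a$ or in $x$, between group $l$ and a neighbouring group. Let $\beta^{(m)}_s:=W_s-sW_1$ be the Hermitian Brownian bridge of size $m$. We claim that

$$1-\sum_l\mathbb P\Big(\sup_{s\le1}\|\beta_s^{(m_l)}\|_{\rm op}\ge\frac{\delta_l}3\Big)\;\le\;\Pi(a,x)\;\le\;1.\tag{7}$$

Perturb $a$ and $x$ slightly so that each has distinct entries, keeping the same groups. Consider the ratio of $\det[e^{a_ix_j}]$ to the product of the determinants of its $r$ diagonal blocks. Applying (F1) to the whole matrix and to each block shows that this ratio tends to $\Pi(a,x)$ as the perturbation vanishes.

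By (F4), the ratio is the probability that $N$ independent Brownian bridges from $a_i$ to $x_i$ never meet, given that no two in the same group meet. This proves the upper bound.

Under this conditioning the groups are independent. By (F4) and Weyl's inequality, the paths of group $l$ lie at time $s$ within $\|\beta^{(m_l)}_s\|_{\rm op}$ of the interval spanned by the points $(1-s)a_i+sx_i$ of that group. If all these norms stay below $\delta_l/3$, different groups never meet. This proves the lower bound.

Now apply (6) to the pair $(kA\otimes1_k,X\otimes1_k)$. Its function $\bar v$ equals $k^2\bar v(x)$, because the terms in $\ln k$ cancel. Hence

$$w_k(X)=c(\mathbf m)-k^{-2}c(k\mathbf m)+\ln\Pi(a,x)-k^{-2}\ln\Pi(ka\otimes1_k,\,x\otimes1_k).\tag{8}$$

Using $\Pi\le1$ in the last term and letting $k\to\infty$ gives

$$w(X)\ge c(\mathbf m)+\ln\Pi(a,x).\tag{9}$$

Finally, $\Pi(a,x)=\Pi(\sqrt t\,a,x/\sqrt t)$ for every $t>0$. If $x/t$ lies in a small fixed neighbourhood of $a$, all the gaps $\delta_l$ of the rescaled pair are of order $\sqrt t$. So for fixed $A$ and $k$, the bound (7) shows that both factors $\Pi$ in (8) tend to $1$ as $t\to\infty$, uniformly over that neighbourhood.

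### D. From separated spectra to all spectra

Fix a Hermitian matrix $B$. Inequality (4) says that $\Delta e^{v_k}\le(\mathrm{Tr}A^2)\,e^{v_k}$. The function $e^{v_k}$ and its first two derivatives grow at most exponentially, so Itô's formula gives

$$\mathbb E\,e^{v_k(B+W_t)}\le e^{\frac t2\mathrm{Tr}A^2}\,e^{v_k(B)}.$$

On the left, write $e^{v_k(X)}=e^{-w_k(X)}\,\mathbb E_S\,e^{\mathrm{Tr}\,SX}$ and shift the Gaussian matrix $W_t$ by $tS$. The inequality becomes

$$\mathbb E\Big[e^{\mathrm{Tr}\,SB}\,e^{-w_k(B+X_t)}\Big]\le e^{v_k(B)}.\tag{10}$$

As $t\to\infty$ we have $(B+X_t)/t\to S$ almost surely. By Section III C, $w_k(B+X_t)$ then tends to $c(\mathbf m)-k^{-2}c(k\mathbf m)$. Since $\mathbb E\,e^{\mathrm{Tr}\,SB}=e^{u(B)}$, Fatou's lemma gives

$$w_k(B)\le c(\mathbf m)-k^{-2}c(k\mathbf m).$$

Letting $k\to\infty$ yields $w\le c(\mathbf m)$ everywhere. Together with (9), this also gives $w(tA)\to c(\mathbf m)$ as $t\to\infty$.

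**Result 2 (Sharp bound for the unitary spherical integral).** *Let $A,B$ be any Hermitian $N\times N$ matrices, let $\gamma\in\mathbb R$, and let $\mathbf m$ be the eigenvalue multiplicities of $A$. With $c$ as in (5),*

$$\mathcal I_N(A,B,\gamma)\;\le\;\mathcal I[\hat\rho_A,\hat\rho_B,\gamma]+\frac{c(\mathbf m)}{N^2}.$$

*The constant is optimal for every $A$: the difference between the two sides tends to zero when $B=A$ and $\gamma\to+\infty$.*

### E. A sanity check: two-by-two matrices

Take $A=\mathrm{diag}(1,-1)$ and $X=\mathrm{diag}(x,-x)$ with $x>0$. Then $u=\ln(\sinh 2x/2x)$. The limit $v$ is the Gross–Witten free energy [10], equal to $x^2/2$ for $x\le1$ and to $2x-\ln x-\frac32$ for $x\ge1$. For $x\ge1$ this gives

$$w=\tfrac32-2\ln2+\ln(1-e^{-4x}).$$

This increases to $\frac32-2\ln2=2\varepsilon(1)-\varepsilon(2)$, in agreement with Result 2.

## IV. Mutual information and mean-square error

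### A. The exact worst-case error

We use Itô's formula, the identity $\mathbb E[S\mid X_t]=\nabla u(X_t)$, and then (2) and (4):

$$\begin{aligned}\frac d{dt}\,\mathbb E\,w_k(X_t)&=\mathbb E\Big[\tfrac12\Delta w_k+\mathrm{Tr}\,\nabla u\,\nabla w_k\Big]\\&\ge\mathbb E\Big[\tfrac12\|\nabla v_k\|^2-\tfrac12\|\nabla u\|^2+\mathrm{Tr}\,\nabla u\,\nabla w_k\Big]=\tfrac12\,\mathbb E\|\nabla w_k(X_t)\|^2 .\end{aligned}$$

The $v_k$ are convex, so $\nabla v_k\to\nabla v$ wherever $v$ is differentiable, which is almost everywhere. By dominated convergence, for $0\le t_1\le t_2$,

$$\mathbb E\,w(X_{t_2})-\mathbb E\,w(X_{t_1})\ge\frac12\int_{t_1}^{t_2}\mathbb E\|\nabla u(X_t)-\nabla v(X_t)\|^2\,dt.\tag{11}$$

By (3), the error $\mathcal E$ is therefore nondecreasing, and $\mathcal E(0)=0$. By Result 2 it is at most $c(\mathbf m)$.

We next find its limit. Result 2 and (9) show that $w(X_t)\to c(\mathbf m)$ almost surely. Taking $B=0$ in (10) and using Fatou's lemma as $k\to\infty$ gives

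$$\mathbb E\,e^{-w(X_t)}\le1.\tag{12}$$

Since $w$ is also bounded above, the variables $w(X_t)$ are uniformly integrable. Thus $\mathcal E(\lambda)\to c(\mathbf m)$.

If $A$ has rank $M$, then $\varepsilon(m)\le\kappa m$ gives $c(\mathbf m)\le\kappa M+\varepsilon(N-M)-\varepsilon(N)$. Equality holds when the nonzero eigenvalues are distinct. By monotonicity and concavity, $0\le\varepsilon(N)-\varepsilon(N-M)\le M\varepsilon(N)/N$.

Finally, consider the denoiser obtained by differentiating the large-$N$ spherical integral,

$$\hat S_\lambda(Y):=\nabla v(\sqrt\lambda\,NY)=\frac N{\sqrt\lambda}\,\nabla_Y\,\mathcal I[\hat\rho_A,\hat\rho_Y,\sqrt\lambda].$$

Since $\nabla u$ is the posterior mean, the integrand in (11) is exactly the excess mean-square error of $\hat S_\lambda$.

**Result 3 (Exact error of the large-size formula).** *Consider the complex model of Section II A, with any $N$ and any $A$, of rank $M$ and multiplicities $\mathbf m$.*

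1. *The error $\mathcal E(\lambda)=F(\lambda)-I(Y;S)$ is nondecreasing. It vanishes at $\lambda=0$ and tends to $c(\mathbf m)$ as $\lambda\to\infty$.*

2. *For all $\lambda\ge0$, we have $0\le\mathcal E(\lambda)\le\kappa M$. The supremum of $\mathcal E$ over all $\lambda$ and all spectra of rank $M$ equals*
$$\kappa M+\varepsilon(N-M)-\varepsilon(N)=\kappa M\big(1-O(N^{-1}\ln N)\big).$$

3. *The excess risk of $\hat S_\lambda$, integrated over all signal-to-noise ratios, satisfies*
$$\int_0^\infty\frac1N\Big(\mathbb E\|S-\hat S_\lambda(Y)\|^2-\mathbb E\|S-\mathbb E[S\mid Y]\|^2\Big)d\lambda\;\le\;\frac{2c(\mathbf m)}{N^2}\;\le\;\frac{2\kappa M}{N^2}.$$

*Remark 1:* Consider any unitarily invariant prior with $\mathbb E\,\mathrm{Tr}S^2<\infty$, and average $F$ over the random ordered spectrum $a$. The chain rule gives $I(Y;S)=I(Y;a)+I(Y;S\mid a)$, and Result 3 applies to the second term. The first is at most $I(Y;a\mid U)$, the information carried by $N$ scalar Gaussian channels. Hence

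$$-\tfrac12\sum_i\ln\big(1+\lambda N\,\mathrm{Var}\,a_i\big)\;\le\;F(\lambda)-I(Y;S)\;\le\;\kappa\,\mathbb E\,\mathrm{rank}(S).$$

*Remark 2:* If $A$ has $r$ distinct eigenvalues, then $c(\mathbf m)\le(r-1)\varepsilon(N)$. For a projection of any rank, the error is thus $O(\ln N)$ uniformly in $\lambda$.

### B. Bounded spectra at a fixed signal-to-noise ratio

We now take the regime of [1], in which $\lambda$ is fixed and $\|A\|_{\rm op}\le R$.

*Upper bound.* Fix $a$, $x$ and an integer $n\ge1$. The function $u(\cdot,x)$ is convex and symmetric. Its gradient $p$ at $a$ is therefore a nonincreasing sequence. The entries of $p$ lie in $[x_N,x_1]$, since they are means of diagonal entries of conjugates of $X$.

Cut each of $[a_N,a_1]$ and $[x_N,x_1]$ into $n$ equal intervals. Group the indices according to the intervals that contain $a_i$ and $p_i$. By monotonicity there are at most $2n$ groups. Let $a'$ be obtained by averaging $a$ over each group.

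The vector $a-a'$ sums to zero on each group, so convexity gives

$$u(a,x)-u(a',x)\le\sum_ip_i(a_i-a_i')\le\frac N{n^2}(a_1-a_N)(x_1-x_N).$$

Result 2 gives $u(a',x)\le v(a',x)+2n\,\varepsilon(N)$. Also $v(a',x)\le v(a,x)$, because $v(\cdot,x)$ is convex and symmetric and $a'$ is an average of permutations of $a$. Therefore

$$w\le2n\,\varepsilon(N)+\frac N{n^2}(a_1-a_N)(x_1-x_N).$$

For $X=\sqrt\lambda\,NY$ we have $\mathbb E(x_1-x_N)=O(N)$. Choosing $n$ of order $(N^2/\ln N)^{1/3}$ gives $\mathcal E(\lambda)=O((N\ln N)^{2/3})$.

*An example.* We place many isolated eigenvalues outside the noise bulk. Let $L:=100\sqrt{\ln N}$ and $n:=\lfloor\sqrt N/L\rfloor$. Set

$$\tilde a_i:=100\sqrt N+(n-i)L\quad(i\le n),\qquad \tilde a_i:=0\quad(i>n),$$

and $A:=\mathrm{diag}(\tilde a)/\sqrt{\lambda N}$. Then $\|A\|_{\rm op}\le101/\sqrt\lambda$.

The function $w$ is unchanged under $(a,x)\mapsto(\theta a,x/\theta)$. Hence $\mathcal E(\lambda)=\mathbb E\,w(\tilde a,y(1))$, where $y(s)$ is the spectrum of $\mathrm{diag}(\tilde a)+W_s$.

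The top $n$ eigenvalues follow Dyson's equation (F4), driven by Brownian motions $\eta_1,\dots,\eta_n$. Let $\Omega$ be the event that, for all $s\le1$,

$$\|W_s\|_{\rm op}\le3\sqrt N\qquad\text{and}\qquad\max_{i\le n}|\eta_i(s)|\le L/16 .$$

Lévy's maximal inequality, Gaussian tails and the convergence $\|W_1\|_{\rm op}/\sqrt N\to2$ give $\mathbb P(\Omega)\to1$. On $\Omega$, Weyl's inequality gives $y_n(s)-y_{n+1}(s)\ge94\sqrt N$.

For $i<n$, the gap $g_i:=y_i-y_{i+1}$ starts at $L$ and satisfies

$$dg_i=d\eta_i-d\eta_{i+1}+\Big(\frac2{g_i}-g_iq_i\Big)ds,\qquad q_i:=\sum_{j\ne i,i+1}\frac1{(y_i-y_j)(y_{i+1}-y_j)} .$$

Suppose that, on $\Omega$, some $g_i$ is the first of these gaps to reach $L/2$, at a time $\tau\le1$. Up to that time $q_i\le94^{-2}+14L^{-2}\le1/8$. Integrate from the last time before $\tau$ at which $g_i=L$. This gives $g_i(\tau)\ge L-L/4-L/8>L/2$, a contradiction.

So on $\Omega$ we can apply (7) to $(\tilde a,y(1))$, with $\delta_l\ge L/2$ for the $n$ singletons and $\delta_l\ge94\sqrt N$ for the last group. A scalar bridge leaves $(-L/6,L/6)$ with probability at most $2e^{-L^2/18}$. The bridge of the last group has norm at most $6\sqrt N$ with probability tending to one. Hence $\Pi\ge1/2$ on $\Omega$ for large $N$, and (9) gives $w\ge c(\mathbf m)-\ln2$ there.

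Off $\Omega$ we use $-w\le e^{-w}$ and (12). Altogether,

$$\mathcal E(\lambda)\ge\mathbb P(\Omega)\big(c(\mathbf m)-\ln2\big)-1=(\kappa-o(1))\,n .$$

**Result 4 (Bounded spectra).** *Fix $\lambda,R>0$ in the complex model. There is a constant $C(\lambda,R)$ such that, for all $N\ge2$ and all $A$ with $\|A\|_{\rm op}\le R$,*

$$0\le\mathcal E(\lambda)\le C(\lambda,R)\,(N\ln N)^{2/3}.$$

*If $\sqrt\lambda\,R\ge101$, then for all large $N$ there is such an $A$ with*

$$\mathcal E(\lambda)\ge10^{-3}\sqrt{N/\ln N}.$$

### C. The real case

Now let $A$ be real symmetric with distinct eigenvalues and $U$ Haar orthogonal. Let $\xi$ be real symmetric with density proportional to $\exp(-\frac N4\mathrm{Tr}\,\xi^2)$. By (F2), the prediction of [1] for $\beta=1$ is one half of the expression defining $F$. As in Section II B, its error is

$$\mathcal E_{\mathbb R}(\lambda)=\mathbb E\big[u_{\mathbb R}(X)-\tfrac12v(X)\big],\qquad u_{\mathbb R}(X):=\ln\int_{O(N)}dU\,e^{\frac12\mathrm{Tr}\,UAU^{\mathsf T}X},$$

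with $X=\sqrt\lambda\,NY$.

Fix $N$ and let $t=\lambda N\to\infty$. For $x/t$ in a small neighbourhood of $a$, equations (6), (9) and Result 2 give $v=\bar v+o(1)$ uniformly.

On the same neighbourhood we apply Laplace's method at the $2^N$ diagonal sign matrices. A rotation by an angle $\theta$ in the plane $(i,j)$ lowers the exponent by $\frac12\theta^2(a_i-a_j)(x_i-x_j)$ to second order. In these angles $O(N)$ has volume $\prod_{j\le N}2\pi^{j/2}/\Gamma(j/2)$, where $\Gamma$ now denotes Euler's function. Hence $u_{\mathbb R}-\frac12v$ converges uniformly to

$$\sum_{j\le N}\ln\Gamma(j/2)-\frac N2\ln\pi+\frac{N(N-1)}4\ln2-\frac{N^2}4\ln N+\frac38N(N-1).\tag{13}$$

The event that $x/t$ falls outside the neighbourhood has probability exponentially small in $t$. Both functions grow at most linearly, so this event contributes nothing to the limit. Stirling's formula shows that (13) equals $-\frac14N\ln N+O(N)$.

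**Result 5 (Real signals).** *For real symmetric $A$ with distinct eigenvalues, $\mathcal E_{\mathbb R}(\lambda)$ tends to (13) as $\lambda\to\infty$. This limit is $-\frac14N\ln N+O(N)$. In the real case the formula is therefore not always an upper bound, and no $O(N)$ error bound holds uniformly in $\lambda$.*

## V. Comparison with earlier work, conclusion and open problems

The theorems of [4,6–8] identify leading orders for sequences of matrices in a specified regime. Results 2 and 3 hold for each individual matrix, so they cover all ranks at once, including ratios $\lambda$ that grow with $N$. The weak-coupling expansion [9] suggests an error of order one in the complex case. Result 4 shows that this fails for some bounded spectra at fixed $\lambda$.

Several ingredients have antecedents. Viewing an asymptotic formula as a limit over $k$-fold enlargements is modelled on Vontobel's description of the Bethe permanent through graph covers [11]. In that analogy, Result 2 plays the role of the tight upper bound of Anari and Rezaei [12]. When $B$ has rank one, Result 1 follows from the negative association of log-concave variables conditioned on their sum [13]. We do not know of an earlier statement for general $B$. Differentiating the limiting spherical integral to obtain a denoiser goes back to [3], and (11) is a relative of Verdú's identity for mismatched estimation [14].

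Three questions remain open.

1. We prove the reverse inequality $w\ge0$ only on average over the data. We conjecture that $\mathcal I_N(A,B,\gamma)\ge\mathcal I[\hat\rho_A,\hat\rho_B,\gamma]$ for all complex Hermitian $A$ and $B$.

2. Our bounds concern the formula evaluated at $\hat\rho_Y$. We have not proved them with $\hat\rho_Y$ replaced by the free convolution that approximates it.

3. At fixed $\lambda$, Result 4 leaves a gap between the exponents $1/2$ and $2/3$. We expect $1/2$ to be correct.

## Appendix A: Known facts

**(F1) The HCIZ formula** [15]. If $a,x\in\mathbb R^n$ each have distinct entries, then

$$e^{u(a,x)}=G(n)\,\frac{\det[e^{a_ix_j}]}{\prod_{i<j}(a_i-a_j)(x_i-x_j)}.$$

**(F2) The large-size limit** [6]. Suppose that $A_n,B_n$ are uniformly bounded in operator norm and that their empirical spectral distributions converge weakly to $\rho_A,\rho_B$. Then $\mathcal I_n(A_n,B_n,\gamma)$ converges to a limit $\mathcal I[\rho_A,\rho_B,\gamma]$ that depends only on these arguments. For the orthogonal group, with $\gamma n/2$ in the exponent, the limit is $\frac12\mathcal I[\rho_A,\rho_B,\gamma]$; see also [16].

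**(F3) Descartes' rule for exponential sums** [17]. If $b_1>\dots>b_n$, a nonzero real function $\sum_jf_je^{b_jz}$ has at most $\mathsf s((f_j)_j)$ real zeros, counted with multiplicity.

**(F4) Non-colliding paths** [18]. The eigenvalues of $A+W_s$ satisfy

$$dy_i=d\eta_i+\sum_{j\ne i}\frac{ds}{y_i-y_j},$$

with independent standard Brownian motions $\eta_i$.

Let $a$ and $x$ be strictly decreasing. Independent Brownian bridges from $a_i$ to $x_i$ on $[0,1]$ never meet with probability $\det[e^{a_ix_j}]\,e^{-\sum_ia_ix_i}$. Conditioned on never meeting, they have the law of the eigenvalues of $A+W_s$ given the spectrum $x$ at time $1$. This conditioned matrix process can be written as $(1-s)A+sX'+\beta_s$, where $X'$ is a random matrix with spectrum $x$ and $\beta$ is an independent Hermitian Brownian bridge.

## Appendix B: The function $\varepsilon$

The second derivative of $\frac{z^2}2\ln z-\frac34z^2$ is $\ln z$, and the second difference of $\ln G$ at $n$ is $\ln n$. Hence, for $n\ge1$,

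$$\varepsilon(n+1)-2\varepsilon(n)+\varepsilon(n-1)=\int_0^1(1-s)\ln\Big(1-\frac{s^2}{n^2}\Big)ds .$$

This is negative and $O(n^{-2})$. Stirling's formula gives $\varepsilon(n+1)-\varepsilon(n)\to0$, so the first differences are positive and $O(1/n)$. Thus $\varepsilon$ is increasing, concave and $O(\ln n)$. Since $\varepsilon(0)=0$ and $\varepsilon(1)=\kappa$, concavity gives $\varepsilon(n)\le\kappa n$.
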